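\documentclass[aps,pre,amsmath,amssymb,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Eco-evolutionary games in a growing harvester population: The critical incentive for the tragedy of the commons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shared resource suffers the tragedy of the commons when selection favours those who harvest it faster than it renews. In a growing population, the incentive to adopt a strategy is measured by the carrying capacity that it confers. Fixed point analysis then predicts that a type whose carrying capacity is below a rival's in every state must vanish. In this paper, we determine when this prediction is correct in a mean-field birth-death model with a self-renewing resource and any number of harvester types. We prove that the dominated type always vanishes if the ratio of the two carrying capacities exceeds, in every state, an explicit cross ratio $\chi$ of the two types' death rates. This bound is optimal for every choice of those death rates: Below it, one can choose the birth rates, the resource and the other harvesters (adding finitely many types that leave $\chi$ unchanged) so that the only sustainable type is dominated, yet keeps the resource alive from an open set of initial states. We have $\chi=1$ exactly when there are only two types or the two rivals have proportional death rates. For every other death matrix, suitable birth rates let a slightly dominated type persist on a stable cycle. Finally, we construct open sets of four-type games in which a type dominated by an arbitrarily large factor eliminates its rival from almost every initial state. A commons can therefore thrive although restraint is dominated, and collapse although over-harvesting is.
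\end{abstract}
\maketitle

\section{Introduction}

The argument behind the tragedy of the commons (TOC)~\cite{hardin} is an argument about incentives. If over-harvesting always pays better than restraint, then restraint disappears and the resource is degraded, either partly (the component TOC) or entirely (the collapsing TOC)~\cite{rankin}. The usual remedy runs the argument backwards: make restraint pay better, and over-harvesting will disappear. For the replicator equation both statements are theorems, because that equation eliminates strictly dominated strategies~\cite{akin}. They remain true when the payoffs respond to the state of the resource, as in the game-environment feedback models of Weitz \emph{et al.}~\cite{weitz} and Tilman \emph{et al.}~\cite{tilman}.

Those models keep the number of harvesters fixed. Bairagya, Mondal, Chowdhury and Chakraborty allowed it to grow, first with one carrying capacity common to all types~\cite{bairagya21}, and then with birth and death rates that depend on both partners in an encounter~\cite{bairagya22}. From linear stability analysis and numerics for two types, they concluded that differences of carrying capacities, which they call modified incentives, take over the role of payoff differences. This agrees with the classical principle that density-dependent selection favours the larger carrying capacity~\cite{macarthur,roughgarden}; related game models appear in Refs.~\cite{novak,huang}. It leaves open the global question on which the TOC argument rests. Does an incentive that points the same way in every state decide the fate of the commons? If not, how large must it be?

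There are reasons for doubt. Population cycles can maintain competitors that would be excluded at equilibrium~\cite{levins,armstrong}. External switching between two environments that favour the same species can save the other one~\cite{lobry,benaim,noronha}. The closest result of this kind is that of Bena\"im and Lobry~\cite{benaim} for two Lotka--Volterra competitors with randomly switched coefficients, and a cross ratio of growth rates enters their analysis. Dominated strategies also survive under many revision protocols in populations of fixed size~\cite{sandholm,mertikopoulos}. These results do not cover an autonomous harvesting model with constant death coefficients, and we shall see that for two types no fluctuation of the resource can save the dominated one.

In this paper we answer both questions for the model of Ref.~\cite{bairagya22} with any number of types. We find an explicit critical incentive that guarantees the expected outcome (Theorem~\ref{th:safe}), and we show that it cannot be lowered without knowing more than the death rates of the two rivals (Theorem~\ref{th:sharp}). We identify exactly the death matrices for which every incentive, however small, suffices (Theorem~\ref{th:every}). Lastly, we show that with four types an insufficient incentive can fail for almost all initial states (Theorem~\ref{th:ae}). We begin by setting up the model.

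\section{Setting up the model}

\subsection{Mean-field equations}

Let there be $m\ge2$ types of harvesters with abundances $N_i$, total abundance $N=\sum_iN_i>0$ and frequencies $x_i=N_i/N$. The state of the resource is $n\in[0,1]$. Encounters with type $j$ give type $i$ a birth rate $b_{ij}(n)$, which is affine in $n$ and positive on $[0,1]$, and a constant death coefficient $d_{ij}>0$. The dynamics is
\begin{subequations}\label{model}
\begin{align}
\dot N_i&=N_i\pi_i,\qquad \pi_i=\sum_jb_{ij}(n)x_j-\sum_jd_{ij}N_j,\\
\dot n&=n\Big(r-\kappa n-\sum_je_jx_j\Big).\label{resource}
\end{align}
\end{subequations}
Here $r>0$ is the renewal rate and $e_j\ge0$ is the harvesting rate of type $j$. We take $\kappa>0$ and $\kappa\ge r-\min_je_j$, so that $n$ stays in $[0,1]$. For $m=2$ and $\kappa=r-e_1$ this is the model of Ref.~\cite{bairagya22}, with its time-scale factor absorbed into $r$ and the $e_j$.

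Write $b_i(\bm x,n)=\sum_jb_{ij}(n)x_j$ and $d_i(\bm x)=\sum_jd_{ij}x_j$. Then
\begin{equation}
\pi_i=d_i(\bm x)\,[K_i(\bm x,n)-N],\qquad K_i=b_i/d_i,
\end{equation}
so $K_i$ is the carrying capacity of type $i$ in the current state. Every type grows when $N<\min K_i$ and declines when $N>\max K_i$. Hence $N$ is bounded, and bounded away from zero, along every forward orbit.

\subsection{The relevant incentive}

Throughout, type 1 is the disfavoured type and type 2 is its rival. We define the \emph{margin}
\begin{equation}
\mathcal R=\min_{\bm x,n}\frac{K_2(\bm x,n)}{K_1(\bm x,n)},
\end{equation}
where the minimum is over all frequency vectors and all $n\in[0,1]$. Type 1 is \emph{dominated} if $\mathcal R>1$. Two scenarios are of interest:
\begin{enumerate}
\item[(A)] $e_1<r<e_j$ for all $j\ge2$. Type 1 is the only sustainable harvester, and its domination is the classical dilemma.
\item[(B)] $e_j<r<e_1$ for all $j\ge2$. Type 1 is the only over-harvester, and its domination is the classical remedy.
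\end{enumerate}
In either scenario, let $\bar e$ be the largest harvesting rate below $r$, and put $\bar n=(r-\bar e)/\kappa$.

Suppose that $\mathcal R>1$. At a fixed point with $N_1>0$ we have $N=K_1<K_2$, so type 2 is absent and can invade. Every stable fixed point therefore lacks type 1. Fixed point analysis thus predicts the collapsing TOC in scenario (A) and its prevention in scenario (B).

\subsection{The critical margin}

Let $\sigma_j=d_{2j}/d_{1j}$ be the relative vulnerability of type 2 to type $j$. We define
\begin{equation}\label{chi}
\chi=\max_{\{k,l\}\ne\{1,2\}}\frac{\sigma_l}{\sigma_k}
=\max_{\{k,l\}\ne\{1,2\}}\frac{d_{1k}d_{2l}}{d_{2k}d_{1l}}.
\end{equation}
The choice $k=l$ is allowed, so $\chi\ge1$. Equality holds exactly when $m=2$ or the first two rows of the death matrix are proportional.

\section{Results}

We first prove that a margin above $\chi$ decides the outcome, and then that $\chi$ is optimal. After that we treat a prescribed death matrix, and finally the size of the set of initial states for which the prediction fails.

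\subsection{Margin above the critical value}

\subsubsection{Any number of types}

\begin{theorem}\label{th:safe}
If $\mathcal R>\chi$ and $N_2(0)>0$, then $N_1(t)\to0$. Consequently, $n(t)\to0$ in scenario (A), while $\liminf n(t)\ge\bar n$ in scenario (B) provided $n(0)>0$.
\end{theorem}

\begin{proof}
Assume $N_1(0)>0$. Put $y=\ln(N_2/N_1)$, $w=\ln(N_1+N_2)$, $\rho=e^y/(1+e^y)$ and
\[
\sigma_0(y)=\frac{d_{21}+d_{22}e^y}{d_{11}+d_{12}e^y}.
\]
Since $\sigma_0$ lies between $\sigma_1$ and $\sigma_2$, any two of the numbers $\sigma_0(y),\sigma_3,\dots,\sigma_m$ have ratio at most $\chi$. Moreover, $d_2(\bm x)/d_1(\bm x)$ is a weighted mean of these numbers. Fix $p$ so large that $m^{1/p}\chi<\mathcal R$, and set $\hat\sigma(y)=(\sigma_0(y)^p+\sum_{j\ge3}\sigma_j^p)^{1/p}$. Then $d_2\le\hat\sigma d_1\le m^{1/p}\chi\,d_2$, and so
\[
q:=\pi_2-\hat\sigma\pi_1=d_2K_2-\hat\sigma d_1K_1+(\hat\sigma d_1-d_2)N\ge d_2K_1(\mathcal R-m^{1/p}\chi).
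\]
Thus $q$ is bounded below by a positive constant. From $\dot y=\pi_2-\pi_1$ and $\pi_1=\dot w-\rho\dot y$ we get
\[
\dot y=h(y)\dot w+\frac{q}{1-\rho+\rho\hat\sigma},\qquad h(y)=\frac{\hat\sigma-1}{1-\rho+\rho\hat\sigma}.
\]

The term $h\dot w$ is the selection caused by changes of population size, and we now remove it. The function $h$ and its derivative are bounded. Let $\Phi_s$ be the flow of $dy/ds=h(y)$, and put $Y=\Phi_{-w}(y)$. Because $\partial_s\Phi_s=h\,\partial_y\Phi_s$, there is a constant $C$ such that
\begin{equation}\label{lyap}
\dot Y=\partial_y\Phi_{-w}(y)\,[\dot y-h(y)\dot w]\ge C^{-1}e^{-C|w|},\qquad |Y-y|\le C|w|.
\end{equation}

Suppose that $N_1(t_j)\ge\eta>0$ along a sequence with $t_{j+1}\ge t_j+1$. The rates $\pi_i$ are bounded, so $|w|$ is uniformly bounded on the intervals $[t_j,t_j+1]$. The first inequality in Eq.~(\ref{lyap}) gives $Y(t_j)\to\infty$, and the second gives $y(t_j)\to\infty$. This is impossible because $N_2$ is bounded. Hence $N_1\to0$ and $x_1\to0$. The statements about $n$ follow from Eq.~(\ref{resource}) by comparison.
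\end{proof}

The proof that $N_1\to0$ does not use the resource equation. It is valid for any prescribed or random history $n(t)$.

\subsubsection{Two types}

For $m=2$ we have $\chi=1$, so Theorem~\ref{th:safe} gives a global criterion for the three-dimensional system of Ref.~\cite{bairagya22}. Let $e_1<r<e_2$, and write
\[
b_2d_1-b_1d_2=q_{11}(n)x_1^2+q_{12}(n)x_1x_2+q_{22}(n)x_2^2 .
\]
This expression is affine in $n$. Hence $\mathcal R>1$ if and only if, at both $n=0$ and $n=1$,
\begin{equation}\label{copos}
q_{11}>0,\qquad q_{22}>0,\qquad q_{12}>-2\sqrt{q_{11}q_{22}}.
\end{equation}
The resource then collapses from every interior initial state. If the coefficients $-q_{ij}$ satisfy Eq.~(\ref{copos}), the TOC is completely averted from every interior initial state.

The first two inequalities prescribe the signs of the four modified incentives of Ref.~\cite{bairagya22}. The third does not follow from them. For example, take
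\[
(b_{ij})=\begin{pmatrix}1&36\\18&5\end{pmatrix},\qquad (d_{ij})=\begin{pmatrix}1&9\\9&1\end{pmatrix}.
\]
Then $K_2>K_1$ in both pure populations, but $K_1=3.7$ and $K_2=2.3$ at $x_1=1/2$.

\subsection{Margin below the critical value}

\begin{theorem}\label{th:sharp}
Let the first two rows of the death matrix be arbitrary, and let $1<R<\chi$. One can add finitely many types $j$ with $(d_{1j},d_{2j})=(d_{13},d_{23})$, which leaves $\chi$ unchanged, and choose the other death rates, the birth rates and the resource parameters so that the following hold. Scenario (A) applies, $\mathcal R\ge R$, and both $N_1$ and $n$ stay bounded away from zero for a nonempty open set of initial states.
\end{theorem}

Choose $k$ and $l$ with $\{k,l\}\neq\{1,2\}$ and $R\sigma_k<\sigma_l$. Increasing $R$ slightly if necessary, we may assume that $R\sigma_k\ne\sigma_1$. The plan is to make the two rivals give birth mainly in the company of type $k$, and die mainly in the company of type $l$. We first do so with an external schedule, using fast switching as in Ref.~\cite{benaim}. We then make Eq.~(\ref{model}) generate the schedule by itself.

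\subsubsection{A schedule that saves the dominated type}

Write $\nu=n/n_0$, where the scale $n_0>0$ is fixed later. For now, replace $\nu,N_3,\dots,N_m$ by prescribed periodic functions $f_0,f_3,\dots,f_m$. Let $u(t)$ equal $1$ during a fraction $\vartheta$ of each period and $0$ otherwise. Any $f_j$ not specified below is zero. Let $\bar\pi_i$ be the limit, as $\vartheta\to0$, of the period average of $\pi_i$ at fixed $(N_1,N_2)$. In each case below this limit is uniform on compact subsets of $\{N_1>0,\,N_2\ge0\}$. We claim that the planar system $\dot N_i=N_i\bar\pi_i$ has a compact asymptotically stable set in that region.

\begin{enumerate}
\item \emph{The case $k\ge3$.} Take $b_{1j}=(\nu+\vartheta^2)d_{1j}/\vartheta$, $b_{2j}=R(\nu+\vartheta^2)d_{2j}/\vartheta$, $f_0=u$ and $f_k=u/\sqrt\vartheta$. If $l\ge3$, let $f_l$ be a constant $h>0$; otherwise put $h=0$. Then
\[
\bar\pi_1=d_{1k}-hd_{1l}-d_{11}N_1-d_{12}N_2,\qquad
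\bar\pi_2=Rd_{2k}-hd_{2l}-d_{21}N_1-d_{22}N_2 .
\]
If $l\ge3$, choose $Rd_{2k}/d_{2l}<h<d_{1k}/d_{1l}$. Type 2 always declines, so the fixed point with type 1 alone is a sink. If $l\le2$, type 2 invades that fixed point at the rate $d_{1k}(R\sigma_k-\sigma_1)$. If this rate is negative, we again have a sink. If it is positive, then $l=2$, and type 1 invades type 2 at the rate $d_{1k}(1-R\sigma_k/\sigma_2)>0$. Two mutually invading Lotka--Volterra competitors have an interior sink.

\item \emph{The case $k=1$, $l\ge3$.} Take $b_{1j}=d_{1j}$, $b_{2j}=Rd_{2j}$ and $f_l=hu/\vartheta$. With $a=N_1+N_2$ and $\rho=N_2/a$,
\begin{equation}\label{avg}
\bar\pi_i=(1-\rho)b_{i1}+\rho b_{i2}-hd_{il}-d_{i1}N_1-d_{i2}N_2 .
\end{equation}
Choose $h$ slightly below $d_{11}/d_{1l}$. Type 1 alone has a fixed point with $N_1$ small. There $\bar\pi_2$ is close to $d_{11}(R\sigma_1-\sigma_l)<0$, so it is a sink.

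\item \emph{The case $k=2$, $l\ge3$.} Use the choices of case 2, except that $h$ is slightly below $Rd_{22}/d_{2l}$ and $b_{21}$ is raised to a large value. Equation~(\ref{avg}) still holds. In the coordinates $(a,\rho)$ the system is smooth and dissipative on $[0,\infty)\times[0,1]$, and every orbit on the three sides converges to a fixed point. We have $\bar\pi_2>0$ on the side $a=0$, and also at the fixed point with type 1 alone if there is one. At the fixed point with type 2 alone, $\bar\pi_2=0$ and $\bar\pi_1$ is close to $d_{12}(1-R\sigma_2/\sigma_l)>0$.

Thus, for small $\epsilon>0$, the function $N_1^\epsilon N_2$ vanishes exactly on the three sides, and its logarithmic derivative $\epsilon\bar\pi_1+\bar\pi_2$ is positive at all their fixed points. By the average Lyapunov function theorem~\cite{hutson}, these properties make the sides uniformly repelling. The interior therefore has a compact global attractor.
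\end{enumerate}

This proves the claim, and $K_2\ge RK_1$ holds in every case. We can now choose a compact neighbourhood $S\subset\{N_1>0,\,N_2\ge0\}$ of the stable set, and a time $\tau$, such that the time-$\tau$ map sends $S$ into its interior. Interiors are taken relative to the nonnegative orthant.

This trapping property involves only a compact set and a finite time. It therefore survives the following changes, made in order. First, fix a small $\vartheta>0$. Second, replace the $f_j$ by positive smooth functions that are uniformly bounded and close to them in $L^1$. Third, replace the averaged system by the periodic one, started at any phase, with a short period $T$; solutions on $[0,\tau]$ converge uniformly to the averaged ones as $T\to0$~\cite{sanders}. Fourth, allow any inputs that stay within a small distance $\eta$ of a phase shift of the schedule. During $[0,\tau]$ all these orbits stay in a fixed compact set, on which $x_1\ge x_*$ for some $x_*>0$.

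\subsubsection{Generating the schedule within the model}

We need an elementary approximation lemma. For other constructions of prescribed dynamics in Lotka--Volterra systems, see Ref.~\cite{kozlov}.

\begin{lemma}\label{lem}
Let finitely many positive continuous $T$-periodic functions be given. There is a system $\dot X_i=X_i(\beta_i-\sum_j\alpha_{ij}X_j)$, with $\beta_i>0$ and $\alpha_{ij}\ge0$, that has an asymptotically stable periodic orbit on which distinct coordinates approximate these functions uniformly to any desired accuracy.
\end{lemma}

\begin{proof}
There are three-species systems of this form with an asymptotically stable interior limit cycle~\cite{hofbauerso,zhu}. Take one, and rescale time so that its least period is $T$. We extend it by one species at a time. Each new species obeys $\dot X=X(g-cX)$, where $c>0$ and $g$ is a positive constant minus a nonnegative combination of earlier species, with positive mean along the cycle. The equation for $1/X$ is linear and contracts over a period. Hence the extended system again has an asymptotically stable $T$-periodic orbit.

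Call a positive periodic function \emph{attainable} if it is a uniform limit of coordinates of such orbits. Different extensions can be merged, since they do not act on the original three species. Let $X'$ and $X''$ be existing species with per capita growth rates $g'$ and $g''$. We use two operations.

First, let $\alpha',\alpha''\ge0$ and suppose that $M-\alpha'X'-\alpha''X''$ is positive on the cycle. It is attained by $\dot X=LX(M-\alpha'X'-\alpha''X''-X)$ as $L\to\infty$.

Second, let $M$ be the mean of $X'X''$, and take $\dot X=X[g'+g''+\theta(M-X)]$. Then $W=X'X''/X$ obeys $\dot W=\theta(X'X''-MW)$, whose periodic solution tends uniformly to $1$ as $\theta\to0$. So $X'X''$ is attainable.

It follows that the functions $f$ for which $f+M$ is attainable for all large $M$ form a closed algebra. This algebra contains the constants and separates the points of the cycle. By the Stone--Weierstrass theorem it contains every continuous $T$-periodic function. When $f>0$, applying the first operation twice removes the constant $M$.
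\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Apply Lemma~\ref{lem} to $f_0,f_3,\dots,f_m$ with accuracy $\eta/4$, and call the corresponding coordinates $X_0,X_3,\dots,X_m$. Let $O$ be a small compact neighbourhood of the cycle, taken as a sublevel set of a Lyapunov function. Orbits starting in $O$ stay within $\eta/2$ of a phase shift of the schedule during $[0,\tau]$, and they end in the interior of $O$.

Set $N_j=X_j$ for $3\le j\le m$. Every other species of the lemma becomes an added type with abundance $\delta X_i$, where $\delta$ is small. Add one more type with abundance $\delta P$ and per capita growth rate $r(n-n_0X_0)$. All these growth rates have the form required in Eq.~(\ref{model}) with nonnegative coefficients, and we add $\delta$ to each coefficient to make it positive. The birth rates of types 1 and 2 against the added types are the same as against type 3, so $\mathcal R\ge R$.

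Take $\kappa=r$, $e_1=0$ and $e_j=r(1+x_*/2)$ for $j\ge2$, and increase the harvesting rate of the last added type by $r/\delta$. Scenario (A) holds. In the limit $\delta\to0$, the $X_i$ obey the system of the lemma, types 1 and 2 receive the inputs $n/n_0,X_3,\dots,X_m$, and
\[
\dot n=rn\,(G-n-P/N),\qquad \dot P=rP\,(n-n_0X_0),
\]
where $G=x_1-x_*(1-x_1)/2\ge x_*/2$.

Choose $n_0$ so that $n_0X_0<x_*/4$ on $O$. With the other variables frozen, the last two equations have the positive fixed point $n=n_0X_0$, $P=N(G-n)$. Its Jacobian has trace $-rn$ and determinant $r^2nP/N$, so it is a hyperbolic sink. The speeds of the other variables do not depend on $r$. For large $r$, therefore, $(n,P)$ tracks this sink~\cite{fenichel}: if it starts within a sufficiently small fixed distance $\eta'$ of the sink, then $|n/n_0-X_0|<\eta/2$ during $[0,\tau]$, and the distance at time $\tau$ is $O(1/r)$.

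Consider the compact set of states with $(N_1,N_2)\in S$, $\bm X\in O$ and $(n,P)$ within $\eta'$ of the sink. We have shown that the time-$\tau$ map of the limiting system sends this set into its interior. The same is then true for small $\delta>0$. Orbits starting there remain forever in a compact set on which $N_1>0$ and $n>0$.
\end{proof}

\subsection{Prescribed death matrix}

Theorem~\ref{th:sharp} allowed us to design the rest of the community. We now prescribe the number of types, all the death rates and the resource, and choose only the birth rates.

\begin{theorem}\label{th:every}
Fix any death matrix with $\chi>1$ and any resource parameters in scenario (A) or (B). Let $0<n^*<\bar n$ and $\eta>0$. For a nonempty open set of birth rates, $\mathcal R>1$ and Eq.~(\ref{model}) has an exponentially stable periodic orbit on which $N_1>0$, $x_2<\eta$ and $|n-n^*|<\eta$.
\end{theorem}

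With Theorem~\ref{th:safe} this gives a complete classification in both scenarios: \emph{domination forces elimination for all birth rates if and only if there are only two types or the two rivals have proportional death rates}. In every other case the resource can stay close to its maximum in scenario (A), or close to zero in scenario (B). The margin obtained here may be close to $1$.

Since $\chi>1$, we have $m\ge3$. After relabelling the types $j\ge3$, either $\sigma_3\ne\sigma_1$ or $\sigma_3=\sigma_1\ne\sigma_2$. The proof has two parts.

\subsubsection{A cycle of either orientation}

Put $\xi=x_3$ and $E=e_3-e_1$, and define $\xi^*\in(0,1)$ by $r-\kappa n^*=e_1+E\xi^*$. Let
\[
g(n)=1+\epsilon n,\qquad \beta=\operatorname{sgn}(E)A^2(n-n^*)+\mu(\xi-\xi^*).
\]
Choose the birth rates so that
\begin{equation}\label{births}
b_1=\lambda g\,d_1,\quad b_2=(\lambda g+\zeta)d_2,\quad b_3=\lambda g\,d_3+\beta,\quad b_j=\tfrac12\lambda g\,d_j\ \ (j\ge4).
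\end{equation}
The parameters are fixed in the order $\mu$, $A$ (large), $\epsilon$ (small, of either sign), $\lambda$ (large) and $\zeta>0$ (small). The birth rates are positive for large $\lambda$, and $K_2=K_1+\zeta$, so $\mathcal R>1$.

Consider the face on which only types 1 and 3 are present. Put $y=\ln(N_3/N_1)$, $s=\lambda g-N$ and $\bar d=(1-\xi)d_1+\xi d_3$. Then
\begin{align}\label{face}
\dot y&=\beta+(d_3-d_1)s,\qquad \dot n=n[E(\xi^*-\xi)-\kappa(n-n^*)],\nonumber\\
\lambda^{-1}\dot s&=\epsilon\dot n-(g-s/\lambda)(\bar ds+\xi\beta).
\end{align}
As $\lambda\to\infty$, the fast variable $s$ has the normally attracting critical manifold $s=(\epsilon\dot n/g-\xi\beta)/\bar d$. On it,
\begin{equation}\label{reduced}
\dot y=\frac{d_1}{\bar d}\,\beta+\epsilon\,\frac{(d_3-d_1)\dot n}{g\bar d}.
\end{equation}

First let $\epsilon=0$. Introduce $v$ by $dv=(\bar d/d_1)\,dy$, with $v=0$ at $\xi=\xi^*$. Write $n=n^*\exp[\operatorname{sgn}(E)p/A]$, and use the time $At$. The planar system becomes
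\begin{align*}
v'&=n^*p+A^{-1}\big[\tfrac12\operatorname{sgn}(E)n^*p^2+\mu(\xi-\xi^*)\big]+O(A^{-2}),\\
p'&=-|E|(\xi-\xi^*)-A^{-1}\kappa n^*p+O(A^{-2}).
\end{align*}
This perturbs the Hamiltonian system with $H=n^*p^2/2+|E|\int_0^v(\xi-\xi^*)\,dv$, whose positive level sets are closed curves. Let $I(h)$ be the integral over $\{H<h\}$ of the divergence of the first-order perturbation. Pontryagin's theorem~\cite{pontryagin} states that if $I(h_0)=0$ and $I'(h_0)<0$, then for large $A$ there is a hyperbolic attracting cycle near $\{H=h_0\}$. Here
\[
I(h)=\operatorname{Area}\{H<h\}\,[\mu\,\omega(h)-\kappa n^*],
\]
where $\omega(h)>0$ is the mean of $d\xi/dv$ over $\{H<h\}$.

Because $0<\xi<1$, the integral of $d\xi/dv$ over this region is $O(h^{1/2})$. The potential grows at most linearly, so the area is at least a constant times $h^{3/2}$. Hence $\omega(h)\to0$ as $h\to\infty$, and $\omega'(h_0)<0$ for some $h_0$. We take $\mu=\kappa n^*/\omega(h_0)$. This gives a hyperbolic attracting cycle on which $n-n^*=O(1/A)$.

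The cycle persists for small $\epsilon$, with the same orientation in the $(\xi,n)$ plane. By Fenichel's theorem~\cite{fenichel}, a hyperbolic attracting cycle on a normally attracting critical manifold persists in the full system. So Eq.~(\ref{face}) has an exponentially stable cycle $\Gamma$ for large $\lambda$.

As $\lambda\to\infty$, the curve traced by $(N_1,N_3)/\lambda$ converges in $C^1$ to the image of the planar cycle under $(\xi,n)\mapsto g(n)(1-\xi,\xi)$. For $\epsilon\ne0$ this map is injective and has Jacobian $-\epsilon g$. Thus $\Gamma$ projects to a simple closed curve in the $(N_1,N_3)$ plane, and the sign of $\epsilon$ selects its orientation. Green's theorem now gives the property we need. If $F(N_1,N_3)$ is a given smooth function on the open quadrant and $\partial F/\partial N_3$ never vanishes, the sign of $\epsilon$ can be chosen so that
\begin{equation}\label{loop}
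J=\oint_\Gamma F\,d\ln N_1<0.
\end{equation}

\subsubsection{Introducing the rival}

On $\Gamma$ we have $N=\lambda g+O(1)$, so every type $j\ge4$ has a negative growth rate. Let $T_2=\oint_\Gamma d_2\,dt>0$. It remains to treat type 2.

\begin{enumerate}
\item \emph{The case $\sigma_3\ne\sigma_1$.} On the face, $F=d_2/d_1$ has a nonvanishing derivative in $N_3$, and $\pi_2=F\pi_1+\zeta d_2$. Hence $\oint_\Gamma\pi_2\,dt=J+\zeta T_2$, which is negative for small $\zeta$ by Eq.~(\ref{loop}). All multipliers transverse to the face are less than one, so $\Gamma$ is exponentially stable in the full system.

\item \emph{The case $\sigma_3=\sigma_1\ne\sigma_2$.} When only types 1, 2 and 3 are present, $d_2=\sigma_1d_1+cx_2$ with $c=d_{22}-\sigma_1d_{12}\ne0$. The variable $W=N_2/N_1^{\sigma_1}$ obeys
\[
\frac{\dot W}{W}=\zeta d_2+W\,\frac{cN_1^{\sigma_1}}{d_{11}N_1+d_{12}N_2+d_{13}N_3}\,\pi_1 .
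\]
Apply Eq.~(\ref{loop}) to $F=cN_1^{\sigma_1}/(d_{11}N_1+d_{13}N_3)$. At $\zeta=0$ the Poincar\'e map of $\Gamma$ has a simple multiplier $1$, transverse to $\{W=0\}$, and its other multipliers lie inside the unit circle. On the parameter-dependent centre manifold this map is
\[
W\mapsto W\exp\big[\zeta T_2+JW+O(W^2+|\zeta W|)\big].
\]
For small $\zeta>0$ it has a fixed point $W=\zeta T_2/|J|+O(\zeta^2)$ with multiplier $1-\zeta T_2+O(\zeta^2)$. This is an exponentially stable cycle near $\Gamma$, on which $x_2=O(\zeta)$.
\end{enumerate}

Exponential stability and the inequality $\mathcal R>1$ persist under small changes of the birth rates. This completes the proof of Theorem~\ref{th:every}. Note that the sign of $\epsilon$ decides whether the birth rates in Eq.~(\ref{births}) rise or fall with the resource. The model permits both, and the proof uses both.

\subsection{Reversal from almost every initial state}

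The attractors found so far might have small basins. We now show that the failure of the incentive can be global.

\begin{theorem}\label{th:ae}
Let $m=4$. Fix the resource parameters, and fix birth and death rates of types 1 and 2 such that
\begin{equation}\label{cond}
b_{2j}(n)<\sigma_3\,b_{1j}(n)\qquad\text{for } j=1,2\text{ and }0\le n\le1 .
\end{equation}
For every $\eta>0$ there are birth and death rates of types 3 and 4 such that, from Lebesgue-almost every initial state:
\begin{enumerate}
\item $N_2\to0$ exponentially, and $\liminf_{t\to\infty}t^{-1}\int_0^tx_1\,dt\ge1-\eta$;
\item if $e_1<r$, then $\liminf n(t)\ge(r-e_1)/\kappa-\eta$;
\item if $e_1>r$, then $n\to0$ exponentially.
\end{enumerate}
The same holds for all sufficiently close birth and death rates.
\end{theorem}

For an example, let all $d_{1j}$ and $d_{2j}$ equal $1$, except that $d_{23}=\chi>1$. Take $b_{1j}=1$ and $b_{2j}=Rd_{2j}$. The carrying capacities are then the constants $K_1=1$ and $K_2=R$, and Eq.~(\ref{cond}) says that $R<\chi$. If $R>\chi$, type 1 vanishes whatever the other types are. If $R<\chi$, two suitable further types make type 2 vanish from almost every initial state. Since $\chi$ is arbitrary, so is the margin that can be overcome.

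\subsubsection{The construction and its bounds}

Put $a=N_1+N_2$, $\xi=x_3$ and $z=N_4/\delta$. Choose constants $0<c_0<c$ such that all birth and death rates of types 1 and 2 lie strictly between them. Let
\begin{equation}\label{osc}
\pi_3=\Lambda\Big[1+\frac{p+\xi}{2}-z\Big]-cN,\qquad
\pi_4=\Lambda\gamma\,[1+\xi-z]-\delta N .
\end{equation}
These rates have the form required in Eq.~(\ref{model}), with positive coefficients. We fix $p<1/4$ small, then $\gamma<1$ small, then $\Lambda$ large, and finally $\delta\le1/\Lambda$ small. Constants in $O(\cdot)$ may depend on $p$ and $\gamma$, but not on $\Lambda$ or $\delta$.

Consider any orbit on which all abundances are positive. We have
\begin{equation}\label{abound}
c_0-cN\le\dot a/a\le c-c_0N .
\end{equation}
Eventually, therefore, $a\le a_+:=2c/c_0$. Likewise, Eq.~(\ref{osc}) gives $N_3\le3\Lambda/c$ and $z\le3$ eventually. For small $\delta$ it follows that $\delta N\le\gamma$, and then that $z\ge1/2$ eventually. Define
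\[
V=\ln\frac{N_3}{a+\delta}-\frac{\ln z}{\gamma},\qquad \ell=(1+1/\gamma)\ln3 .
\]
Since $\xi/(1-\xi)=N_3/(a+\delta z)$, Eqs.~(\ref{osc}) and (\ref{abound}) give
\begin{equation}\label{V}
\Big|V-\ln\frac{\xi}{1-\xi}\Big|\le\ell,\qquad
-c(1+N)\le\dot V-\frac\Lambda2(p-\xi)\le1 .
\end{equation}

If $V\ge\ell$, then $\xi\ge1/2$ and $\dot V\le-1$. So eventually $V\le\ell$, which yields $N\le M(a+\delta)$ with $M=3(1+e^{2\ell})$. In particular $N=O(1)$. If $V\le\ln[p/(2-p)]-\ell$, then $\xi\le p/2$ and $\dot V\ge1$. So eventually $V=O(1)$. Finally, $\dot a/a\ge c_0-cM(a+\delta)$ shows that eventually $a\ge c_0/(3cM)$, and hence $x_4=O(1/\Lambda)$.

Every such orbit thus ends up in one compact set $\mathcal K$ of the coordinates $(N_1,N_2,\ln N_3,\ln N_4,n)$, on which these bounds hold. There Eq.~(\ref{V}) becomes
\begin{equation}\label{xi}
\xi=p-2\dot V/\Lambda+O(1/\Lambda).
\end{equation}
Let $\langle\cdot\rangle$ denote the time average over $[0,t]$. We average Eq.~(\ref{xi}). We also multiply it by $a$ and integrate by parts, using $\dot aV=O(1)$. For all large $t$ this gives
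\begin{equation}\label{means}
\langle\xi\rangle=p+O(1/\Lambda),\qquad \langle a\xi\rangle=p\langle a\rangle+O(1/\Lambda).
\end{equation}

\subsubsection{Almost every orbit has outbreaks}

We use a volume argument in the spirit of Rantzer's density criterion~\cite{rantzer}. In the above coordinates, the divergence of the vector field on $\mathcal K$ is
\[
\operatorname{div}=\tfrac12\Lambda\,\xi(1-\xi)-\Lambda\gamma(\xi x_4+z)+O(1)\ge\tfrac12\Lambda\,[\xi(1-\xi)-8\gamma]-O(1).
\]
Let $\mathcal K_\infty$ be the set of points whose forward orbits stay in $\mathcal K$. Its image at time $j$ lies in $\mathcal K$, so Liouville's formula gives
\[
\int_{\mathcal K_\infty}\exp\Big(\int_0^j\operatorname{div}\,dt\Big)\le\operatorname{Vol}\mathcal K\qquad(j=1,2,\dots).
\]
By Markov's inequality and the Borel--Cantelli lemma, almost every point of $\mathcal K_\infty$ satisfies $\int_0^j\operatorname{div}\,dt\le2\ln j$ for all large $j$. Every orbit under consideration is in $\mathcal K_\infty$ at some integer time, and preimages of null sets under the flow are null. Hence $\limsup\langle\operatorname{div}\rangle\le0$ for almost every initial state. For such a state and all large $t$,
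\begin{equation}\label{burst}
\langle\xi(1-\xi)\rangle\le9\gamma .
\end{equation}
In words, type 3 is nearly always either very rare or overwhelmingly common.

Since $a\le(1-\xi)N$, we have $(a\xi)^2\le a_+\,\xi(1-\xi)N_3$. The Cauchy--Schwarz inequality, with Eqs.~(\ref{means}) and (\ref{burst}), now gives
\begin{equation}\label{CS}
p\langle a\rangle\le3\sqrt{\gamma a_+\langle N_3\rangle}+O(1/\Lambda).
\end{equation}

\subsubsection{The fate of the rival and of the resource}

By Eq.~(\ref{cond}), there is $\sigma<\sigma_3$ with $b_{2j}<\sigma b_{1j}$ for $j=1,2$ and all $n$. Put $Z=\ln N_2-\sigma\ln N_1$. Then
\[
\dot Z=\sum_j(b_{2j}-\sigma b_{1j})x_j-\sum_j(d_{2j}-\sigma d_{1j})N_j
\le-\alpha-\alpha N_3+C(\xi+x_4+a+N_4),
\]
where $\alpha,C>0$ depend only on the rates of types 1 and 2. We average, insert Eqs.~(\ref{means}) and (\ref{CS}), and maximize over $\langle N_3\rangle\ge0$. The result is
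\[
\langle\dot Z\rangle\le-\alpha+Cp+\frac{9C^2a_+\gamma}{4\alpha p^2}+O(1/\Lambda)\le-\frac\alpha2 ,
\]
where the last step uses the order in which $p$, $\gamma$ and $\Lambda$ are chosen. Since $N_1$ is bounded, $N_2=e^ZN_1^\sigma\to0$ exponentially.

Let $\eta'>0$. Integrating Eq.~(\ref{xi}), with $p$ small and $\Lambda$ large, we find
\[
\int_{t_1}^{t_2}(1-x_1)\,dt\le\eta'(1+t_2-t_1)
\]
for all large $t_1$ and all $t_2\ge t_1$. This proves the first assertion.

Next put $E=\max_j|e_j-e_1|$. The integral of $r-\sum_je_jx_j$ over $[t_1,t_2]$ differs from $(r-e_1)(t_2-t_1)$ by at most $E\eta'(1+t_2-t_1)$. If $e_1>r+E\eta'$, then $n\to0$ exponentially. If $e_1<r-E\eta'$, we solve the linear equation $d(1/n)/dt=\kappa-(r-\sum_je_jx_j)/n$ and obtain
\[
\liminf n\ge e^{-E\eta'}(r-e_1-E\eta')/\kappa .
\]
A small $\eta'$ gives the other two assertions.

Finally, perturb all birth and death rates by an amount that is small after $\delta$ has been fixed. The constants $c_0,c,\sigma,\alpha$ and $C$ can be chosen uniformly, and the eventual upper bounds on $a$, $N_3$ and $z$ still hold. In the region so bounded, $\pi_3$, $\pi_4/\gamma$ and the divergence change by less than $1$. This affects only the bounded error terms above, and the proof of Theorem~\ref{th:ae} is complete.

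\section{Conclusions}

In a population of fixed size, the sign of an incentive is enough to decide which of two strategies survives. In a growing population, the signs of the modified incentives still govern invasion at the pure fixed points, but the long-term outcome can depend on their size. We have shown that the margin needed for a guarantee, irrespective of the rest of the community, is the cross ratio $\chi$ of Eq.~(\ref{chi}). It equals one for two types, which is why the effect cannot be seen in two-strategy models. With three or more types it exceeds one unless the rivals have proportional death rates.

The proof of Theorem~\ref{th:ae} makes the reason plain. Births accumulate according to the average \emph{frequencies} of the opponents, whereas deaths accumulate according to their average \emph{abundances}. A carrying capacity compares births and deaths in the same company. When the population fluctuates, the two averages can describe very different company: a brief outbreak of a third type contributes little to the first and can dominate the second. A policy that makes restraint only slightly better than over-harvesting may therefore be defeated by harvesters who all use the resource sustainably.

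Our results concern the mean-field equations, and the constructions use widely separated rates. Demographic noise may matter during the troughs between outbreaks, and it would be useful to study this in the underlying birth-death process. We have not treated the borderline case $\mathcal R=\chi>1$. We also leave open the largest margin that can be overcome when the entire death matrix and the resource are prescribed; Theorems~\ref{th:safe} and \ref{th:every} place it in $(1,\chi]$ whenever $\chi>1$.

\begin{thebibliography}{99}
\bibitem{hardin} G. Hardin, Science \textbf{162}, 1243 (1968).
\bibitem{rankin} D. J. Rankin, K. Bargum, and H. Kokko, Trends Ecol. Evol. \textbf{22}, 643 (2007).
\bibitem{akin} E. Akin, Math. Biosci. \textbf{50}, 239 (1980).
\bibitem{weitz} J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, Proc. Natl. Acad. Sci. USA \textbf{113}, E7518 (2016).
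\bibitem{tilman} A. R. Tilman, J. B. Plotkin, and E. Ak\c{c}ay, Nat. Commun. \textbf{11}, 915 (2020).
\bibitem{bairagya21} J. Das Bairagya, S. S. Mondal, D. Chowdhury, and S. Chakraborty, Phys. Rev. E \textbf{104}, 044407 (2021).
\bibitem{bairagya22} J. Das Bairagya, S. S. Mondal, D. Chowdhury, and S. Chakraborty, \emph{Eco-evolutionary games for harvesting self-renewing common resource: Effect of growing harvester population}, arXiv:2205.04877 (2022).
\bibitem{macarthur} R. H. MacArthur, Proc. Natl. Acad. Sci. USA \textbf{48}, 1893 (1962).
\bibitem{roughgarden} J. Roughgarden, Ecology \textbf{52}, 453 (1971).
\bibitem{novak} S. Novak, K. Chatterjee, and M. A. Nowak, J. Theor. Biol. \textbf{334}, 26 (2013).
\bibitem{huang} W. Huang, C. Hauert, and A. Traulsen, Proc. Natl. Acad. Sci. USA \textbf{112}, 9064 (2015).
\bibitem{levins} R. Levins, Am. Nat. \textbf{114}, 765 (1979).
\bibitem{armstrong} R. A. Armstrong and R. McGehee, Am. Nat. \textbf{115}, 151 (1980).
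\bibitem{lobry} C. Lobry, A. Sciandra, and P. Nival, C. R. Acad. Sci. Paris, S\'er. III \textbf{317}, 102 (1994).
\bibitem{benaim} M. Bena\"im and C. Lobry, Ann. Appl. Probab. \textbf{26}, 3754 (2016).
\bibitem{noronha} R. F. Noronha and K. Kaneko, \emph{A loser in both environments can survive by switching between them}, arXiv:2607.04204 (2026).
\bibitem{sandholm} J. Hofbauer and W. H. Sandholm, Theor. Econ. \textbf{6}, 341 (2011).
\bibitem{mertikopoulos} P. Mertikopoulos and Y. Viossat, \emph{Survival of dominated strategies under imitation dynamics}, arXiv:2209.08416 (2022).
\bibitem{hutson} V. Hutson, Monatsh. Math. \textbf{98}, 267 (1984).
\bibitem{sanders} J. A. Sanders, F. Verhulst, and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. (Springer, New York, 2007).
\bibitem{kozlov} V. Kozlov and S. Vakulenko, Nonlinearity \textbf{26}, 2299 (2013).
\bibitem{hofbauerso} J. Hofbauer and J. W.-H. So, Appl. Math. Lett. \textbf{7}(6), 65 (1994).
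\bibitem{zhu} H.-R. Zhu and H. L. Smith, J. Differ. Equ. \textbf{110}, 143 (1994).
\bibitem{fenichel} N. Fenichel, J. Differ. Equ. \textbf{31}, 53 (1979).
\bibitem{pontryagin} L. S. Pontryagin, Zh. Eksp. Teor. Fiz. \textbf{4}, 883 (1934).
\bibitem{rantzer} A. Rantzer, Syst. Control Lett. \textbf{42}, 161 (2001).
\end{thebibliography}
\end{document}
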